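# Multi-criteria approximation schemes for resource constrained shortest walks with signed weights, resource windows and negative cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** The resource constrained shortest path problem asks for a cheapest source–destination route that respects limits on $k$ resources. For constant $k$, Horváth and Kis find in fully polynomial time a path that costs no more than the optimum and exceeds the limits by a factor of at most $1+\varepsilon$. They assume that the weights are non-negative and that no cycle has negative cost. We remove both assumptions, and allow a window of lower and upper limits at every node. The routes are then walks, which may be exponentially long, and feasibility is PSPACE-complete already for one resource. Nevertheless, if $k$ is constant and the optimum is finite, we compute in deterministic fully polynomial time a compressed description of a walk of cost at most the optimum. This walk misses each window by at most $\varepsilon$ times the width of the widest window of the same resource. On acyclic graphs, a randomized variant gives the same guarantee in polynomial time for fixed $\varepsilon$ and logarithmically many resources.

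**Keywords** multi-criteria approximation algorithms · resource constrained shortest path · resource windows · negative cycles

## 1 Introduction

In the RESOURCE CONSTRAINED SHORTEST PATH problem (RCSPP) each arc of a directed graph has a cost and consumes non-negative amounts of $k$ resources. One looks for a cheapest path between two given nodes whose total consumption stays within a budget for each resource. Horváth and Kis [9, Theorem 2] gave a $(1;1+\varepsilon,\dots,1+\varepsilon)$-FPTAS for constant $k$, provided that no cycle has negative cost. That is, their path costs no more than the optimum, and uses at most $1+\varepsilon$ times each budget.

In this paper we show that such a scheme exists without any assumption on signs or cycles. Our motivation is that resources like battery charge, load or stock can be gained as well as spent, and have to stay between two limits along the whole route. It may then be useful, or even necessary, to traverse cycles many times.

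An instance $I$ of the RESOURCE CONSTRAINED SHORTEST WALK problem (RCSWP) consists of a directed graph $D=(V,A)$ with $n$ nodes and $m$ arcs, nodes $s,t\in V$, costs $c:A\to\mathbb Z$, weights $\mathbf w:A\to\mathbb Z^k$, and limits $\mathbf l(v)\le\mathbf u(v)$ in $\mathbb Z^k$ for each node $v$, where $\mathbf l(s)\le\mathbf 0\le\mathbf u(s)$. Loops and parallel arcs are allowed, and rational data can be scaled to integers. Numbers are encoded in binary, and $|I|$ is the size of the instance. The interval $[\mathbf l_i(v),\mathbf u_i(v)]$ is the *window* of resource $i$ at $v$, and we let

$$L_i=\max\Big\{1,\ \max_{v\in V}\big(\mathbf u_i(v)-\mathbf l_i(v)\big)\Big\}.$$

An $s$–$t$ walk with arcs $a_1,\dots,a_h$ and nodes $v_0,\dots,v_h$ is *$\varepsilon$-feasible* if

$$\mathbf l_i(v_j)-\varepsilon L_i\ \le\ \mathbf w_i(a_1)+\dots+\mathbf w_i(a_j)\ \le\ \mathbf u_i(v_j)+\varepsilon L_i\qquad(0\le j\le h,\ 1\le i\le k),\tag{1}$$

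and it is *feasible* if it is $0$-feasible. We call the vector of partial sums in (1) the *level* of the walk at $v_j$. Let $\mathrm{OPT}$ be the infimum of the costs of the feasible walks, and let $\mathrm{OPT}_N$ be the minimum cost of a feasible walk with at most $N$ arcs. Throughout, logarithms are to base 2, and we assume without loss of generality that $1/\varepsilon\ge2$ is an integer.

Even $\varepsilon$-feasible walks can be exponentially long. For example, let $s$ have window $[0,L]$ and a loop of weight 1, and let an arc of weight 0 lead to $t$, whose window is $[L,L]$. We therefore output a walk as a *straight-line program*: a list of walks, each of which is empty, a single arc, or the concatenation of two earlier entries. The cost and the weights of the walk can be computed directly from this list.

**Related work** For the RCSPP with $k=1$, Hassin [8] and Lorenz and Raz [16] gave schemes that keep the budget and approximate the cost, while Goel et al. [5] keep the cost and relax the budget. The scheme of Horváth and Kis [9] rounds the weights and runs in $O(m(n/\varepsilon)^k)$ time. They also ruled out a polynomial time scheme when $k$ is part of the input, unless $P=NP$. Recently, Ashvinkumar [1] obtained near-linear running time for constant $k$ and $\varepsilon$ by replacing the budgets with random clocks. His algorithm needs non-negative data, and it approximates the cost as well.

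Resource windows are standard in column generation, see [11]. Grigorescu et al. [7] gave a $(1;1+\varepsilon,\dots,1+\varepsilon)$-scheme that admits negative weights, under assumptions which include that no resource has a negative cycle. Merting et al. [17] approximate shortest walks with one rechargeable resource, under assumptions on the charging functions. Dorfman et al. [2] minimize the charging cost of an electric car exactly, and raise the question of approximation when tolls or a time limit are added. Fearnley and Jurdziński [3] proved that reachability in bounded one-counter automata, which is the feasibility question of the RCSWP with $k=1$, is PSPACE-complete.

Rounding the weights also works for walks with at most $N$ arcs, but it needs about $(N/\varepsilon)^k$ levels per node, because the errors add up along the walk. Since $N$ can be exponential, this is not polynomial even for $k=1$. We are not aware of an earlier polynomial time approximation scheme for the RCSWP.

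**Our results** Our main result replaces $N$ by its logarithm in the base of the running time, which yields a fully polynomial scheme (Theorem 1). When $N$ is polynomially bounded, randomization makes the base independent of both $N$ and $k$ (Theorem 2).

**Theorem 1** *Suppose that an instance $I$ of the RCSWP has a feasible walk with at most $N$ arcs, where $N\ge2$ is given. Then a straight-line program of an $\varepsilon$-feasible walk with $O(N)$ arcs and cost at most $\mathrm{OPT}_N$ can be computed deterministically in time*

$$\big(\log(kN)/\varepsilon\big)^{O(k)}\,|I|^{O(1)}.$$

*In particular, if $k$ is a constant and $\mathrm{OPT}$ is finite, then a straight-line program of an $\varepsilon$-feasible walk of cost at most $\mathrm{OPT}$ can be computed in time polynomial in $|I|$ and $1/\varepsilon$.*

**Theorem 2** *Suppose that $I$ has a feasible walk with at most $N$ arcs, where $N\ge 2$ is given. Then a randomized algorithm finds, with probability at least $2/3$, an $\varepsilon$-feasible walk with $O(N)$ arcs and cost at most $\mathrm{OPT}_N$ in time $(1/\varepsilon)^{O(k)}(N|I|)^{O(1)}$.*

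All hidden constants are absolute. Theorem 1 contains Theorem 2 of [9]. Indeed, for an instance of the RCSPP without negative cycles, use the budget intervals $[0,L_i]$ as windows at every node, take $N=n$, and delete the cycles of the resulting walk. This increases neither the cost nor any weight. In acyclic graphs we can also take $N=n$ and obtain a path, for arbitrary signs and windows. In both cases Theorem 2 gives polynomial running time for fixed $\varepsilon$ and $k=O(\log|I|)$. Our exponents are not optimized, and for the RCSPP with small $k$ the earlier algorithms are faster.

We never round the weights. Instead, a linear program describes a flow of levels and requires only that its low-order moments be conserved. Such programs are known from optimal control [15], where they are analyzed through polynomial approximations of the value function [12]. Our main observation is that moments of order logarithmic in $N$ suffice here. A basic solution then selects a small set of subwalks, which keeps repeated squaring within polynomial size. We also use the dithering theorem of signal processing [6], Landau's polynomial kernel [14], and cost scaling with potentials in the spirit of Gabow [4].

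## 2 Proof of Theorem 1

We reduce the RCSWP to a problem without costs (Section 2.1), and then solve that problem (Sections 2.2 and 2.3). A *box* is a product of closed bounded intervals. Distances are measured in the maximum norm, and for $X\subseteq\mathbb R^d$ we write $X^\delta=X+[-\delta,\delta]^d$.

A *guarded graph* of dimension $d$ is a directed graph with a source $\bar s$ that has no entering arc and a sink $\bar t\ne\bar s$ that has no leaving arc. The other nodes are *inner*. Each arc $a$ has a *shift* $b_a\in\mathbb Q^d$ and a *guard* $G_a$, which is a non-empty box with rational limits. The graph is *$\lambda$-bounded* if all the boxes $G_a$ and $G_a+b_a$ lie in $[-\lambda,\lambda]^d$.

A *$\delta$-run from $(v,x)$* is a $v$–$\bar t$ walk $a_1,\dots,a_h$ such that the points $x_0=x$ and $x_j=x_{j-1}+b_{a_j}$ satisfy $x_{j-1}\in G_{a_j}^\delta$ for $1\le j\le h$. A *$\delta$-run* is a $\delta$-run from $(\bar s,x)$ for some $x$, and a *run* is a $0$-run.

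In the RUN problem we are given a 1-bounded guarded graph and integers $H\ge2$ and $1/\eta\ge2$. We have to return a straight-line program of an $\eta$-run with at most $2H$ arcs, or report failure. Failure is permitted only if there is no run with at most $H$ arcs.

### 2.1 Removing the costs

Let $\eta=\varepsilon/8\le1/16$ and $H=N+2$. We represent a level $y$ at node $v$ by the point with coordinates $(y_i-\mathbf l_i(v))/L_i$. The windows of $v$ become a box $X_v\subseteq[0,1]^k$, and the initial level becomes a point $o\in X_s$. An arc $a=(v,v')$ translates points by the vector $\bar{\mathbf w}(a)$, where

$$\bar{\mathbf w}_i(a)=\big(\mathbf w_i(a)+\mathbf l_i(v)-\mathbf l_i(v')\big)/L_i .$$

Divide $[0,1]^k$ into closed cubes of side $\eta$. A *cell* of $v$ is a pair $\sigma=(v,B_\sigma)$, where $B_\sigma$ is a non-empty intersection of $X_v$ with one of these cubes. We add one more cell, $\sigma_0=(s,\{o\})$.

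A *link* from $\sigma$ to $\sigma'$ is a possibly empty walk of $D$, from the node of $\sigma$ to that of $\sigma'$, with the following property. Started from a suitable point of $B_\sigma^\eta$, called its *witness*, the walk is in $X_v^\eta$ whenever it visits a node $v$, and it ends in $B_{\sigma'}^\eta$.

To find cheap links, we treat the cost as one more coordinate. It is measured relative to an integer potential $\pi$ on the cells, in units of a scale $\Delta$. Divide $[-1,1]$ into closed intervals of length $\eta$. For two such intervals $J,J'$ and two cells $\sigma,\sigma'$, define a guarded graph $\mathcal G(\sigma,J,\sigma',J')$ of dimension $k+1$ whose inner nodes are the cells:

- For each arc $a=(v,v')$ of $D$ and all cells $\rho$ of $v$ and $\rho'$ of $v'$, there is an arc from $\rho$ to $\rho'$ with shift $b=\big(\bar{\mathbf w}(a),\,(c(a)+\pi(\rho)-\pi(\rho'))/\Delta\big)$ and guard $(B_\rho\times[-1,1])\cap\big((B_{\rho'}\times[-1,1])-b\big)$, unless this guard is empty.
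- There are arcs $(\bar s,\sigma)$ and $(\sigma',\bar t)$ with zero shift and guards $B_\sigma\times J$ and $B_{\sigma'}\times J'$, respectively.

This graph is 1-bounded. Deleting the first and the last arc of an $\eta$-run gives a link $Q$ from $\sigma$ to $\sigma'$. Summing the last coordinates of the shifts shows that

$$c(Q)=\pi(\sigma')-\pi(\sigma)+\Delta(\theta'-\theta)\quad\text{for some }\theta\in J^\eta,\ \theta'\in(J')^\eta.\tag{2}$$

**Algorithm 1** Cost scaling

1. Set $\pi\leftarrow0$, and let $\Delta\ge1$ be the least power of two with $\Delta\ge N\max_a|c(a)|$.
2. Solve RUN on every graph $\mathcal G(\sigma,J,\sigma',J')$. Let $Q(\sigma,\sigma')$ be the cheapest link from $\sigma$ to $\sigma'$ obtained in this step, if there is one.
3. For each cell $\sigma$ and each cell $\sigma'$ of $t$, record the concatenation $Q(\sigma_0,\sigma)Q(\sigma,\sigma')$ if both links exist.
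4. If $\Delta=1$, return the cheapest walk recorded so far.
5. For each cell $\sigma$, set $\pi(\sigma)\leftarrow c(Q(\sigma_0,\sigma))$, or $\pi(\sigma)\leftarrow0$ if this link does not exist. Halve $\Delta$ and go to step 2.

**Proposition 1** *Every recorded walk is $\varepsilon$-feasible and has $O(N)$ arcs. If there is a feasible walk with at most $N$ arcs, then some recorded walk costs at most $\mathrm{OPT}_N$.*

*Proof* Start a recorded walk from $o$. The witness of its first link is within $\eta$ of $o$. Hence this link stays in the boxes $X_v^{2\eta}$ and ends in $B_\sigma^{2\eta}$. As $B_\sigma$ has diameter at most $\eta$, the end point is within $4\eta$ of the witness of the second link. So the whole walk stays in the boxes $X_v^{5\eta}$, and it is $\varepsilon$-feasible. It has at most $4H$ arcs.

Now fix a feasible walk with $h\le N$ arcs and cost $\mathrm{OPT}_N$. Let $c_j$ be the cost of its first $j$ arcs. For $j\ge1$, let $\sigma_j$ be a cell of the node $v_j$ that contains the point reached after $j$ arcs. Call an execution of steps 2–5 a *phase*, and call a phase *good* if at its beginning

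$$\theta_j:=(c_j-\pi(\sigma_j))/\Delta\in[-1,1]\qquad(0\le j\le h).$$

The first phase is good.

In a good phase, take $i\le j$ and intervals $J\ni\theta_i$ and $J'\ni\theta_j$. The part of the fixed walk between positions $i$ and $j$ gives a run of $\mathcal G(\sigma_i,J,\sigma_j,J')$ with at most $H$ arcs, so a link is found. In (2) we have $|\theta-\theta_i|\le2\eta$ and $|\theta'-\theta_j|\le2\eta$. Therefore

$$c(Q(\sigma_i,\sigma_j))\le c_j-c_i+4\eta\Delta\le c_j-c_i+\Delta/4.\tag{3}$$

Consider the last good phase. If its scale is $\Delta=1$, then $Q(\sigma_0,\sigma_0)Q(\sigma_0,\sigma_h)$ costs at most $c_h+1/2$, and hence at most $c_h$ by integrality.

Otherwise the next phase is not good, so $|c_j-c(Q(\sigma_0,\sigma_j))|>\Delta/2$ for some $j$. By (3), this is possible only if $c(Q(\sigma_0,\sigma_j))<c_j-\Delta/2$. This saving pays for the error on the rest of the walk:

$$c(Q(\sigma_0,\sigma_j))+c(Q(\sigma_j,\sigma_h))<(c_j-\Delta/2)+(c_h-c_j+\Delta/4)<c_h.\qquad\square$$

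There are at most $n\eta^{-k}+1$ cells and $O(|I|+\log N)$ phases, and $|\pi(\sigma)|\le2H\max_a|c(a)|$ at all times. Hence both the number and the sizes of the RUN instances are bounded by

$$(1/\varepsilon)^{O(k)}(|I|+\log N)^{O(1)}.\tag{4}$$

### 2.2 A linear program

Let $\mathcal P_q$ be the space of polynomials in $d$ variables with degree at most $q$ in each variable. It has dimension $(q+1)^d$, and it is closed under translations.

A point can be rounded at random to a grid so that the low-order moments of the error do not depend on the point. This is the dithering theorem [6]. We include a proof for completeness.

**Proposition 2** *Let $q\ge1$ be an integer and let $\gamma>0$. There are a bounded random vector $\xi$ and, for each $x\in\mathbb R^d$, a random point $Z_x\in\gamma\mathbb Z^d$ within distance $q\gamma$ of $x$, such that $\mathbb E f(Z_x)=\mathbb E f(x+\xi)$ for all $f\in\mathcal P_q$.*

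*Proof* We treat the coordinates independently. Since $\mathcal P_q$ is spanned by monomials, we may assume that $d=1$, and by scaling that $\gamma=1$. Let $U_0,\dots,U_q$ be independent and uniform on $[0,1]$, and put

$$Z_x=\lfloor x+U_1+\dots+U_q\rfloor,\qquad \xi=U_1+\dots+U_q-U_0.$$

Then $|Z_x-x|\le q$. Moreover, $\mathbb Ef(Z_x)-\mathbb Ef(x+\xi)=(\mathcal T^qr)(x)$, where

$$r(y)=f(\lfloor y\rfloor)-\int_0^1f(y-u)\,du,\qquad(\mathcal Tg)(x)=\int_x^{x+1}g(y)\,dy.$$

Let $\mathcal R_j$ consist of the functions $\sum_{0\le i<j}y^ip_i(y)$, where each $p_i$ is piecewise continuous, has period 1, and has mean zero. In particular, $\mathcal R_0=\{0\}$. Write $f(y-u)=\sum_{i\le q}y^if_i(u)$, and note that $f_q$ is constant. Then

$$r(y)=\sum_{i<q}y^i\Big(f_i(y-\lfloor y\rfloor)-\int_0^1f_i(u)\,du\Big),$$

so $r\in\mathcal R_q$.

A function $p$ of period 1 and mean zero satisfies $\mathcal Tp=0$, and it has an antiderivative $\tilde p$ of the same kind. For $i\ge1$, integration by parts gives

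$$\mathcal T(y^ip)(x)=\big((x+1)^i-x^i\big)\tilde p(x)-i\,\mathcal T(y^{i-1}\tilde p)(x).$$

By induction on $i$, we get $\mathcal T(y^ip)\in\mathcal R_i$. Thus $\mathcal T$ maps $\mathcal R_j$ into $\mathcal R_{j-1}$, and $\mathcal T^qr=0$. $\square$

Consider a 2-bounded guarded graph with $\nu$ nodes, and integers $H\ge1$ and $1/\delta\ge2$. Set

$$q=72\,\delta^{-2}\big\lceil\log\big(d(H+1)^2\big)\big\rceil,\qquad\gamma=\delta/q.$$

The program $\mathrm{LP}(H,\delta)$ has a variable $z_{a,g}\ge0$ for each arc $a$ and each point $g\in\gamma\mathbb Z^d\cap G_a^\delta$. Its constraints are

$$\sum_{a\text{ leaves }\bar s}\ \sum_gz_{a,g}=1,\qquad\sum_a\sum_gz_{a,g}\le H,\tag{5}$$

and, for each inner node $v$ and each monomial $f\in\mathcal P_q$,

$$\sum_{a\text{ enters }v}\ \sum_gz_{a,g}\,f(g+b_a)=\sum_{a\text{ leaves }v}\ \sum_gz_{a,g}\,f(g).\tag{6}$$

By linearity, (6) then holds for all $f\in\mathcal P_q$. There are at most $\nu(q+1)^d$ constraints in (5) and (6), regardless of the number of arcs. The *support* of a solution is the set of arcs $a$ with $z_{a,g}>0$ for some $g$.

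**Proposition 3**

a) *If there is a run with at most $H$ arcs, then $\mathrm{LP}(H,\delta)$ is feasible.*

b) *For every solution of $\mathrm{LP}(H,\delta)$ there is a $2\delta$-run with at most $H$ arcs, all of which belong to the support.*

*Proof* For a), let the run have arcs $a_1,\dots,a_h$ and points $x_0,\dots,x_h$. Using Proposition 2, put

$$z_{a,g}=\sum_{j:\,a_j=a}\Pr(Z_{x_{j-1}}=g).$$

Since $q\gamma=\delta$, only existing variables get positive values, and (5) is clear. The visit to an inner node between $a_j$ and $a_{j+1}$ contributes $\mathbb Ef(Z_{x_{j-1}}+b_{a_j})$ to the left side of (6), and $\mathbb Ef(Z_{x_j})$ to the right side. Both are equal to $\mathbb Ef(x_j+\xi)$.

For b), we smooth the distance to the sink into a polynomial and substitute it into (6). Let

$$K(y)=\kappa\prod_{i=1}^d(1-y_i^2/36)^{q/2}\in\mathcal P_q,$$

where the constant $\kappa$ makes $K$ a probability density on $[-6,6]^d$. Let $\tau$ be the mass of this density outside the cube $C=[-\delta,\delta]^d$. For $\alpha=\delta/6$ and $u\ge0$ we have $1-(u+\alpha)^2\le(1-\alpha^2)(1-u^2)$, whence

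$$\int_\alpha^1(1-u^2)^{q/2}\,du\le(1-\alpha^2)^{q/2}\int_0^1(1-u^2)^{q/2}\,du.$$

A union bound over the coordinates gives

$$\tau\le d\,e^{-q\delta^2/72}<(H+1)^{-2}.\tag{7}$$

Let $\varphi_v(x)$ be the least number of arcs in a $2\delta$-run from $(v,x)$ within the support. If there is none with at most $H$ arcs, let $\varphi_v(x)=H+1$. Thus $\varphi_{\bar t}=0$. The other functions $\varphi_v$ are measurable, since the admissible starting points of a fixed non-empty walk form a box or the empty set. Define

$$F_v(y)=\int_{[-3,3]^d}\varphi_v(x)K(x-y)\,dx,\qquad\tilde F_v(y)=\int_C\varphi_v(y+e)K(e)\,de.$$

Then $F_v\in\mathcal P_q$. If $y\in[-2-\delta,2+\delta]^d$, then $y+C\subseteq[-3,3]^d\subseteq y+[-6,6]^d$, and so

$$\tilde F_v(y)\le F_v(y)\le\tilde F_v(y)+(H+1)\tau.\tag{8}$$

By 2-boundedness, (8) applies to $g$ and to $g+b_a$ for every variable $z_{a,g}$.

Suppose that $z_{a,g}>0$, where $a=(v,v')$. For $e\in C$ we have $g+e\in G_a^{2\delta}$, so $\varphi_v(g+e)\le1+\varphi_{v'}(g+b_a+e)$. Integrating against $K$ over $C$ and using (8), we obtain

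$$F_v(g)-F_{v'}(g+b_a)\le1+(H+1)\tau.$$

Multiply this by $z_{a,g}$ and sum over all positive variables. The terms of each inner node cancel by (6), and $F_{\bar t}=0$. By (5),

$$\sum_{a\text{ leaves }\bar s}\ \sum_gz_{a,g}F_{\bar s}(g)\le H+H(H+1)\tau.$$

If b) were false, then $\varphi_{\bar s}$ would be $H+1$ everywhere. By (5) and (8), the left side would then be at least $(H+1)(1-\tau)$. This yields $1\le(H+1)^2\tau$, which contradicts (7). $\square$

### 2.3 Repeated squaring

The $2\delta$-run in Proposition 3 b) may be exponentially long, and the proof does not construct it. We use the proposition only to discard arcs. Given an instance of RUN, let $R=\lceil\log H\rceil$ and $\delta=\eta/(2R)$. Each arc of the current graph stands for a walk of the input graph, initially for itself.

**Algorithm 2** Repeated squaring for RUN

1. For $j=1,\dots,R$, perform the following round.
   - For each pair of current arcs $a=(v,v')$ and $a'=(v',v'')$, add an arc $(v,v'')$ with shift $b_a+b_{a'}$ and guard $G_a\cap(G_{a'}-b_a)$, unless this guard is empty. The new arc stands for the concatenation of the two walks. The old arcs are retained.
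   - Find a basic solution of $\mathrm{LP}(2^{R-j},\delta)$. If the program is infeasible, report failure.
   - Delete the arcs outside the support, and replace each remaining guard $G$ by $G^{2\delta}$.
2. Return the walk for which some arc from $\bar s$ to $\bar t$ stands.

**Proposition 4** *Algorithm 2 solves a RUN instance of size $S$ in time $(\log(dH)/\eta)^{O(d)}S^{O(1)}$.*

*Proof* We claim that the following hold after $j$ rounds.

a) The graph is $(1+2j\delta)$-bounded.

b) Each arc stands for a walk of at most $2^j$ input arcs with the same end nodes and total shift. Started from any point of the guard of this arc, the walk begins each of its arcs within distance $2j\delta$ of the corresponding input guard.

c) If the input has a run with at most $H$ arcs, then no failure has been reported, and the current graph has a run with at most $2^{R-j}$ arcs.

All three are true for $j=0$. Adding concatenations preserves the bounds on distances in a) and b), and at most doubles the lengths of the walks. Enlarging the guards increases the bounds on distances by $2\delta$. Since $2R\delta=\eta\le1$, the graph is always 2-bounded.

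For c), joining consecutive arcs in pairs turns a run with at most $2^{R-j+1}$ arcs into one with at most $2^{R-j}$ arcs. By Proposition 3, the program of round $j$ is feasible, and its support contains a $2\delta$-run with at most $2^{R-j}$ arcs. This becomes a run when the guards are enlarged.

If no failure is reported, then Proposition 3 b), applied in the last round, shows that an arc from $\bar s$ to $\bar t$ remains. Its guard is non-empty, so by b) it stands for an $\eta$-run with at most $2^R\le2H$ arcs. The concatenations made by the algorithm form its straight-line program.

In every round $q=O(R^2\eta^{-2}\log(dH))$. A basic solution has at most $\nu(q+1)^d$ positive variables, so at most this many arcs survive the round. Adding concatenations increases the number of arcs at most quadratically, and each arc has at most $(5q/\delta+1)^d$ variables. All shifts and guard limits have absolute value at most 4. They are integer multiples of $\delta/E$, where $E$ is the least common denominator of the input data. Hence each of the $R$ programs has encoding length $(\log(dH)/\eta)^{O(d)}S^{O(1)}$, and a basic solution can be found in time polynomial in this length [18]. $\square$

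Propositions 1 and 4, together with (4), prove the first statement of Theorem 1.

For the second statement, let $\mathrm{OPT}$ be finite. It is attained because the costs are integers. Take an optimal walk with as few arcs as possible, and suppose that it visits some node twice with the same level. The closed subwalk between the two visits can be repeated or deleted without affecting feasibility. Its cost is non-negative, since $\mathrm{OPT}$ is finite, so deleting it contradicts the choice of the walk. Thus $\mathrm{OPT}=\mathrm{OPT}_N$ for $N=n\prod_i(L_i+1)$. As $\log N=O(|I|)$, the running time is $(|I|/\varepsilon)^{O(k)}$. $\square$

## 3 Proof of Theorem 2

We use Algorithm 1 with a different algorithm for RUN. The running time may now be polynomial in $H$. This allows us to replace the grid by a random sample, and to generate the run arc by arc.

**Proposition 5** *There is a randomized algorithm that, on a RUN instance of size $S$, takes $(1/\eta)^{O(d)}(HS)^{O(1)}$ time, and either returns an $\eta$-run with at most $H$ arcs or reports failure. If there is a run with at most $H$ arcs, it succeeds with probability at least $1/3$.*

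*Proof* Replace each inner node by $H-1$ copies, indexed by the number of arcs traversed so far. The resulting graph is acyclic, and its $\bar s$–$\bar t$ walks correspond to the original ones with at most $H$ arcs. Let $\nu$ be its number of nodes.

Multiply all coordinates by an integer $E$ of polynomial encoding length, chosen so that the shifts, the guard limits and $\beta=\eta E/2$ are integers. The admissible starting points of a run form a box with integer limits. So if a run exists, then there is one with integer points. Let

$$T=\{-\beta,\dots,\beta\}^d,\qquad\Omega=\{-2E,\dots,2E\}^d,\qquad\Lambda=|\Omega|/|T|\le(4/\eta)^d.$$

Let $\chi_y:\mathbb Z^d\to\mathbb R$ be the uniform probability distribution on $y+T$.

Draw $M=\lceil256\nu^2\Lambda^3\rceil$ independent uniform points $g_1,\dots,g_M$ from $\Omega$. Introduce a variable $z_{a,i}\ge0$ whenever $g_i\in G_a^\beta$, and define

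$$\mu_a=\sum_iz_{a,i}\chi_{g_i},\qquad \mathrm{out}_v(x)=\sum_{a\text{ leaves }v}\mu_a(x),\qquad \mathrm{in}_v(x)=\sum_{a\text{ enters }v}\mu_a(x-b_a).$$

These functions vanish outside $\Omega$. With $\omega=\sum_x\mathrm{out}_{\bar s}(x)$, we minimize

$$\Phi(z)=(1-\omega)^2+|\Omega|\sum_{v\text{ inner}}\|\mathrm{in}_v-\mathrm{out}_v\|_2^2.$$

This is a convex quadratic program. Its coefficients are easy to compute, because $\langle\chi_y,\chi_{y'}\rangle=|(y+T)\cap(y'+T)|/|T|^2$. An exact optimal solution can therefore be found in time polynomial in its size [13]. We report failure if the minimum exceeds $1/(16\nu)$.

Suppose that there is a run with arcs $a_1,\dots,a_h$ and integer points $x_0,\dots,x_h$. Put $z_{a_j,i}=\Lambda/M$ if $g_i\in x_{j-1}+T$, and let all other variables be zero. At the node $v$ between $a_j$ and $a_{j+1}$, the function $\mathrm{in}_v-\mathrm{out}_v$ is the average of the $M$ independent random vectors

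$$Y_i=\Lambda\,\mathbf 1[g_i\in x_{j-1}+T]\,\chi_{g_i+b_{a_j}}-\Lambda\,\mathbf 1[g_i\in x_j+T]\,\chi_{g_i}.$$

Both terms have expectation $|T|^{-1}\sum_{e\in T}\chi_{x_j+e}$, so $\mathbb EY_i=0$. Also, $\|Y_i\|_2^2\le4\Lambda^2/|T|$. Hence $v$ contributes at most $4\Lambda^3/M$ to $\mathbb E\Phi(z)$, and nodes off the run contribute nothing. Similarly, $\mathbb E\omega=1$ and $\mathbb E(1-\omega)^2\le\Lambda/M$. Altogether,

$$\mathbb E\Phi(z)\le4\nu\Lambda^3/M\le1/(64\nu).$$

By Markov's inequality, the minimum is at most $1/(16\nu)$ with probability at least $3/4$.

Now let $z$ be any solution with $\Phi(z)\le1/(16\nu)$. Applying the Cauchy–Schwarz inequality over $\Omega$ and then over the nodes gives

$$|1-\omega|+\sum_{v\text{ inner}}\|\mathrm{in}_v-\mathrm{out}_v\|_1\le\sqrt{\nu\Phi(z)}\le1/4.\tag{9}$$

Start at $\bar s$ from a point drawn from $\mathrm{out}_{\bar s}/\omega$, which is an explicit mixture of uniform distributions on cubes. At a node $v\ne\bar t$ and a point $x$, choose each leaving arc $a$ with probability

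$$\mu_a(x)/\max\{\mathrm{in}_v(x),\mathrm{out}_v(x)\},$$

and move along it to the point $x+b_a$. With the remaining probability, report failure. Since $\mu_a(x)>0$ implies $x\in G_a^{2\beta}$, reaching $\bar t$ yields an $\eta$-run of the unscaled instance.

By induction in topological order, arc $a$ is taken from $x$ with probability at most $\mu_a(x)/\omega$, and an inner node $v$ is reached at $x$ with probability at most $\mathrm{in}_v(x)/\omega$. No failure occurs at $\bar s$, and failure at $(v,x)$ has probability at most $\max\{0,\mathrm{in}_v(x)-\mathrm{out}_v(x)\}/\omega$. By (9), these probabilities sum to at most $(1/4)/(3/4)=1/3$.

The overall success probability is thus at least $(3/4)(2/3)=1/2$. All random choices have rational probabilities and can be made by rejection sampling from fair bits. Reporting failure after polynomially many rejections keeps the success probability above $1/3$. $\square$

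Repeat this algorithm on each RUN instance of Algorithm 1, with a number of independent trials logarithmic in the bound (4). With probability at least $2/3$ all instances are solved correctly, and Theorem 2 follows from Proposition 1. $\square$

## 4 Final remarks

Several features of our guarantee are necessary unless $P=NP$. We cannot ask for simple paths in general graphs, because with cost $-1$ on every arc this would solve the Hamiltonian path problem. Next, encode SUBSET SUM with target $b$ as a chain of pairs of parallel arcs, with window $[b,b]$ at $t$ and costs equal to the weights. This instance shows that the violation of a window cannot be bounded by a multiple of its own width, and that the lower limits cannot be kept exactly together with the cost.

The exponential dependence on $k$ is also necessary under the exponential time hypothesis, in its randomized form for randomized algorithms [10]. The reduction from VERTEX COVER in [9] produces an acyclic graph with one unit budget per edge. A running time of $2^{o(k)}|I|^{O(1)}$ for $\varepsilon=1/2$ would therefore solve VERTEX COVER in time subexponential in the number of edges.

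Theorem 1 gives a multi-criteria answer to the question of Dorfman et al. [2] on electric cars with tolls and a time limit. Assume that the data are integers, that prices, tolls and times are non-negative, and that energy is bought in whole units. Take the charge and the elapsed time as resources, with windows $[0,B]$ and $[0,T]$, and cap the energy gain of each arc at $B$. Add a loop that buys one unit at each station, and a free loop that discards one unit at each node. Every travel plan starting with an empty battery then gives a feasible walk of the same cost.

Conversely, a car with capacity $(1+2\varepsilon)B$ and initial charge $\varepsilon B$ can follow any $\varepsilon$-feasible walk, omitting the discards and any purchased energy that does not fit. Its charge is always at least the level of the walk plus $\varepsilon B$. So whenever a plan exists, we obtain in fully polynomial time a compressed plan for this car that costs at most the original optimum and takes time at most $(1+\varepsilon)T$.

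Two questions remain open: whether Theorem 2 can be derandomized, and whether the guarantee of Theorem 1 can be achieved in time $f(k,\varepsilon)\,|I|^{O(1)}$ with no bound on the length of the walk.

## References

1. V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.
2. D. Dorfman, H. Kaplan, R. E. Tarjan, M. Thorup, and U. Zwick. Minimum-cost paths for electric cars. arXiv:2403.16936, 2024.
3. J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015.
4. H. N. Gabow. Scaling algorithms for network problems. *Journal of Computer and System Sciences*, 31(2):148–168, 1985.
5. A. Goel, K. G. Ramakrishnan, D. Kataria, and D. Logothetis. Efficient computation of delay-sensitive routes from one source to all destinations. In *Proceedings of IEEE INFOCOM*, pages 854–858, 2001.
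6. R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812, 1993.
7. E. Grigorescu, N. Kumar, and Y.-S. Lin. Directed buy-at-bulk spanners. arXiv:2404.05172, 2024.
8. R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.
9. M. Horváth and T. Kis. Multi-criteria approximation schemes for the resource constrained shortest path problem. *Optimization Letters*, 12:475–483, 2018.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
11. S. Irnich and G. Desaulniers. Shortest path problems with resource constraints. In *Column Generation*, pages 33–65. Springer, 2005.
12. M. Korda, D. Henrion, and C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762, 2016.
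13. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.
14. E. Landau. Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rendiconti del Circolo Matematico di Palermo*, 25:337–345, 1908.
15. J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM Journal on Control and Optimization*, 47(4):1643–1666, 2008.
16. D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 28(5):213–219, 2001.
17. S. Merting, C. Schwan, and M. Strehler. Routing of electric vehicles: constrained shortest path problems with resource recovering nodes. In *Proceedings of ATMOS*, pages 29–41, 2015.
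18. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
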